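# Well-posedness for systems of generalized mixed quasivariational inclusion problems with a measure space of components

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study parametric systems of generalized mixed quasivariational inclusions whose components are indexed by a finite measure space. The atoms interact arbitrarily, and the other components interact through a Banach-valued integral. The data satisfy closedness and continuity assumptions, but no convexity or monotonicity is required. If the coupling is thin in the sense of Kingman and Robertson, well-posedness is characterized by uniqueness together with a pointwise relaxation of the Kuratowski test. In particular, when the components take values in a compact space, unique solvability is equivalent to well-posedness in the metric of $L^q$. Thinness is also necessary for these statements to hold for all data. Under the relaxed test, we compute the limiting diameter and Kuratowski measure of the approximating solution sets when the integral is finite-dimensional or the atomless part is saturated. For a finite-dimensional integral, these sets converge in the Hausdorff metric to the solution set, which need not be compact.

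**Keywords:** Well-posedness, metric characterization, system of quasivariational inclusions, measure of noncompactness, Lyapunov convexity theorem.

**2020 MSC:** 49K40, 49J40, 28B05, 90C31.

## 1. Introduction

Well-posedness in the sense of Tykhonov [23] requires a problem to have one solution, to which all approximating sequences converge. Its generalized form allows several solutions and asks for convergent subsequences. Furi and Vignoli [9] described these properties by the diameter and the Kuratowski measure $\mu$ of the sets of approximate solutions, and Zolezzi [27] added perturbations of a parameter.

For variational and quasivariational inclusions, such characterizations were developed by Lin and Chuang [17], by Wang, Huang and O'Regan [24], and in [25, 26]. Ceng, Liou, Yao, Yao and Lo [6] treated systems of two generalized mixed quasivariational inclusions, with approximating solution sets $\Omega_p(\delta,\varepsilon)$. Under their hypotheses, well-posedness means that these sets are nonempty and their diameters tend to zero. Generalized well-posedness corresponds in the same way to $\mu(\Omega_p(\delta,\varepsilon))\to0$. In finite-dimensional spaces, given one bounded approximating set, the two properties reduce to unique solvability and to solvability.

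The last reduction rests on the compactness of bounded sets, as does its later analogue by Dey and Reich [7]. In function spaces, strong convergence is usually obtained from strong monotonicity instead; see [22], and [11] for a continuum of agents. The metric tests are of little help there, since they already demand asymptotic compactness in norm.

In this paper, the two components of [6] are replaced by a finite measure space $I$ of components, so that the unknown lies in $L^q(I;E)$. Each component depends on the others through a quantity $\pi(x)$, consisting of the values of $x$ on the atoms and an integral with values in a Banach space $W$. We replace $\mu$ by a smaller quantity $\tau$, which vanishes identically when $E$ is compact. Suppose that the data satisfy assumption (A) of Section 3, and that the approximating sets are nonempty with $\tau(\Omega_p(\delta,\varepsilon))\to0$. Write $S_p$ for the solution set. We prove the following.

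1. If the coupling is thin, then $S_p\neq\emptyset$. The system is well-posed exactly when its solution is unique, and well-posed in the generalized sense exactly when $\pi$ is injective on $S_p$. The condition on $\tau$ is necessary for both properties (Theorem 3.5).
2. If $\dim W<\infty$ or the atomless part of $I$ is saturated, then (Theorem 3.6)
$$\lim_{\delta,\varepsilon\to0}\mu(\Omega_p(\delta,\varepsilon))=\mu(S_p)=\sup_{\lambda\in\pi(S_p)}\operatorname{diam}\big(S_p\cap\pi^{-1}(\lambda)\big).$$
3. If $\dim W<\infty$, then $\Omega_p(\delta,\varepsilon)\to S_p$ in the Hausdorff metric, even when the Kuratowski test fails (Theorem 3.7).

Section 4 shows that these restrictions on the coupling are sharp. Theorems 3.7–3.11 of [6] follow as the case of two atoms (Remark 3.10). In that case we only remove some technical hypotheses. The substantial gain is for atomless $I$, where the condition on $\tau$ gives no compactness in $L^q$.

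Our tools come from the theory of vector measures and large games. Thinness and its relation to Lyapunov's theorem are due to Kingman and Robertson [15] and Knowles [16]; see [14] for the link with saturation. Purification goes back to [8], and exact Fatou lemmas are proved in [1, 13]. Their use for the existence of equilibria, and the necessity of saturation-type conditions for existence, are known [10, 12, 21]. Our existence and nonexistence assertions belong to that line of work. To our knowledge, the well-posedness criteria, the limit formulas and the Hausdorff convergence are new.

## 2. Preliminaries

Let $(I,\Sigma,\nu)$ be a complete finite measure space, partitioned into a purely atomic part $I_a$ and an atomless part $I_c$. Either part may be empty. Let $(E,d)$ be a complete metric space, $o\in E$ and $1\le q<\infty$. Measurable maps into metric spaces are understood to be essentially separably valued. We denote by $\mathcal X=L^q(I;E)$ the space of classes of measurable maps $x$ with $\int d(x,o)^q\,d\nu<\infty$, equipped with the metric
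$$\rho(x,y)=\Big(\int_I d(x(t),y(t))^q\,d\nu\Big)^{1/q}.$$
A Banach-valued map $\psi(t,\xi)$ is *Carathéodory* if it is measurable in $t$ and continuous in $\xi$. It has *$q$-growth* if $\|\psi(t,\xi)\|\le\beta(t)+c\,d(\xi,o)^q$ for an integrable $\beta$ and a constant $c$.

A multivalued map is *closed* if its graph is closed. It is *l.s.c.* if, for each open set $U$, the points whose images meet $U$ form an open set. The Kuratowski measure $\mu(A)$ is the infimum of the numbers $r$ such that finitely many sets of diameter less than $r$ cover $A$. The Hausdorff distance is denoted by $\mathcal H$.

**Definition 2.1.** For $A\subseteq\mathcal X$, put
$$\tau(A)=\inf\Big\{\sup_{x\in A}\|d(x(\cdot),F)\|_{L^q}:\ F\subseteq E\text{ finite and nonempty}\Big\}.$$

Clearly $\tau(A\cup A')=\max\{\tau(A),\tau(A')\}$.

**Lemma 2.2.**

(i) *$\tau(A)\le\mu(A)$. In particular, $\tau$ vanishes on finite sets.*

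(ii) *If $\tau(\{x_n\})=0$, then the functions $d(x_n,o)^q$ are uniformly integrable. Moreover, $\{x_n\}$ is tight: for each $\eta>0$ there is a compact $K\subseteq E$ with $\nu\{x_n\notin K\}\le\eta$ for all $n$.*

(iii) *$\tau(A)=0$ if $E$ is compact, or if $E$ is a closed subset of $\mathbf R^k$ and $A$ is bounded in $L^r$ for some $r>q$.*

*Proof.* (i) Let $s>\mu(A)$. Simple maps are dense in $\mathcal X$, so $A$ lies within distance $s$ of finitely many of them. Take for $F$ the union of their ranges.

(ii) Uniform integrability follows from
$$\|1_B\,d(x_n,o)\|_{L^q}\le\|d(x_n,F)\|_{L^q}+\nu(B)^{1/q}\max_{\xi\in F}d(\xi,o).$$
By Markov's inequality there are finite sets $F_j$ with $\sup_n\nu\{d(x_n,F_j)>1/j\}\le2^{-j}\eta$. The set $K=\bigcap_{j\ge1}\{\xi:d(\xi,F_j)\le1/j\}$ is closed and totally bounded, and it has the required property.

(iii) The compact case is immediate. In the other case, let $F\ni o$ be a finite $\eta$-net of the ball of $E$ with center $o$ and radius $R$. Then
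$$\int d(x,F)^q\,d\nu\le\eta^q\nu(I)+R^{q-r}\int d(x,o)^r\,d\nu.\qquad\square$$

**Definition 2.3** (cf. [15]). A *field* in a real Banach space $W$ is a family $\mathcal W=(W_t)_{t\in I_c}$ of closed linear subspaces. A *section* of $\mathcal W$ is a Bochner integrable map $g$ with $g(t)\in W_t$ a.e. The field is *thin* if, for every section $g$ and every $B\subseteq I_c$ of positive measure, there is a nonzero $\varphi\in L^\infty(B)$ with $\int_B\varphi g\,d\nu=0$.

Products of fields are taken pointwise. We call $I_c$ *saturated* if $L^1(B)$ is nonseparable for every $B\subseteq I_c$ of positive measure. This includes the case $\nu(I_c)=0$.

The next lemma is essentially known [14, 15, 16]. The extreme point argument is due to Lindenstrauss [18].

**Lemma 2.4.**

(i) *If $\mathcal W$ is thin, so is $\mathcal W\times\mathbf R^k$.*

(ii) *Let $g$ be a section of a thin field, $B\subseteq I_c$ measurable and $\theta:B\to[0,1]$ measurable. Then $\int_Ag\,d\nu=\int_B\theta g\,d\nu$ for some measurable $A\subseteq B$.*

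(iii) *The constant field $W_t=W$ is thin if and only if $\dim W<\infty$ or $I_c$ is saturated.*

*Proof.* (i) Split $B$ into $k+1$ sets of positive measure. On each, choose a nonzero bounded function annihilating the $W$-component of the section. A nontrivial linear combination of these functions also annihilates the $\mathbf R^k$-component.

(ii) The set of $\theta'\in L^\infty(B)$ with $0\le\theta'\le1$ and $\int_B\theta'g=\int_B\theta g$ is nonempty, convex and weak\* compact. Let $\theta'$ be an extreme point. Suppose that $\{\eta\le\theta'\le1-\eta\}$ has positive measure for some $\eta>0$. Thinness gives a nonzero $\varphi$ supported there with $|\varphi|\le\eta$ and $\int\varphi g=0$. Then $\theta'\pm\varphi$ both belong to the set, a contradiction. So $\theta'$ is an indicator function.

(iii) If $\dim W<\infty$, apply (i) to the zero field. Next let $I_c$ be saturated and let $g$ be a section. Choose countably many $\ell_j\in W^*$ separating the points of a closed separable subspace that contains almost all values of $g$. The closed span of the functions $\ell_j\circ g$ is a proper subspace of $L^1(B)$, so the Hahn–Banach theorem provides $\varphi$.

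Conversely, let $\dim W=\infty$, and let $L^1(B)$ be separable for some $B\subseteq I_c$ of positive measure. Take a biorthogonal sequence $(w_j,\ell_j)$ in $W\times W^*$ with $\|w_j\|=1$, and functions $|v_j|\le1$ whose span is dense in $L^1(B)$. For $g=1_B\sum_j2^{-j}v_jw_j$, the equality $\int_B\varphi g=0$ forces $\int_B\varphi v_j=0$ for all $j$, and hence $\varphi=0$. $\square$

Repeated use of (ii) with constant $\theta$ gives the following. If $g$ is a section of a thin field and $\alpha_1,\dots,\alpha_N\ge0$ have sum $1$, there is a measurable partition $A_1,\dots,A_N$ of $I_c$ with
$$\int_{A_i}g\,d\nu=\alpha_i\int_{I_c}g\,d\nu,\qquad i=1,\dots,N.\tag{2.1}$$

Let $M$ be a complete separable metric space. A *Young measure* is a family $\sigma=(\sigma_t)_{t\in I_c}$ of Borel probability measures on $M$ such that $t\mapsto\sigma_t(U)$ is measurable for each Borel set $U$. We write
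$$\langle\sigma,\psi\rangle=\int_{I_c}\int_M\psi(t,\xi)\,\sigma_t(d\xi)\,\nu(dt),$$
and identify a measurable map $x$ with the family of Dirac measures at $x(t)$.

**Lemma 2.5** ([3]). *Let $\sigma^n$ be Young measures. Suppose that for each $\eta>0$ there is a compact $K\subseteq M$ with $\sup_n\langle\sigma^n,1_{M\setminus K}\rangle\le\eta$. Then there are a subsequence and a Young measure $\sigma$ such that $\langle\sigma^n,\psi\rangle\to\langle\sigma,\psi\rangle$ for every bounded real Carathéodory function $\psi$.*

We use two consequences of this convergence.

**(Y1)** Let $\psi$ be a real Carathéodory function with $\sup_n\langle\sigma^n,|\psi|1_{\{|\psi|>R\}}\rangle\to0$ as $R\to\infty$. Then $\psi$ is $\sigma$-integrable and $\langle\sigma^n,\psi\rangle\to\langle\sigma,\psi\rangle$. This follows by truncation.

**(Y2)** Let $\Gamma(t)\subseteq M$ be nonempty closed sets such that $d(\xi,\Gamma(t))$ is measurable in $t$ for each $\xi$. If $\sigma^n_t(\Gamma(t))=1$ a.e. for all large $n$, then $\sigma_t(\Gamma(t))=1$ a.e. To see this, test with $\min\{1,d(\xi,\Gamma(t))\}$.

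The supports of a Young measure satisfy the measurability condition in (Y2), because $d(\xi,\operatorname{supp}\sigma_t)<r$ exactly when $\sigma_t$ charges the open ball of radius $r$ about $\xi$.

The following purification lemma is of the Dvoretzky–Wald–Wolfowitz type [8, 20]. We prove the version needed for thin fields.

**Lemma 2.6.** *Let $(V_t)$ be a thin field, and let $H$ be a Carathéodory map on $I_c\times M$ with $H(t,M)\subseteq V_t$. Let $\sigma$ be a Young measure with $\langle\sigma,\|H\|\rangle<\infty$. Then there is a measurable $y:I_c\to M$ such that $y(t)\in\operatorname{supp}\sigma_t$ a.e., $H(\cdot,y)$ is integrable, and*
$$\int_{I_c}H(t,y(t))\,d\nu=\langle\sigma,H\rangle.$$

*Proof.* After a null set is discarded, $H$ is separably valued and jointly measurable. Choose increasing compact sets $K_j$ and numbers $R_j\uparrow\infty$ such that
$$\kappa_j=1_{M\setminus K_j}+\|H\|1_{\{\|H\|>R_j\}}$$
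satisfies $\langle\sigma,\kappa_j\rangle\le2^{-j}$. Put $\kappa=\|H\|+\sum_{j\ge1}\kappa_j$, so that $\langle\sigma,\kappa\rangle<\infty$. Let $\{U_k\}_{k\geq1}$ be a base of $M$. Starting from $\sigma^0=\sigma$, we construct Young measures with
$$\sigma^k_t\ll\sigma^{k-1}_t,\qquad\sigma^k_t(U_k)\in\{0,1\},\qquad\langle\sigma^k,(H,\kappa)\rangle=\langle\sigma,(H,\kappa)\rangle.\tag{2.2}$$

Given $\sigma^{k-1}$, let $\theta(t)=\sigma^{k-1}_t(U_k)$. Make no change where $\theta\in\{0,1\}$. Partition the rest of $I_c$ into countably many sets $B$, on each of which $\theta$ is bounded away from $0$ and $1$. For $t\in B$, let $\sigma_t^+$ and $\sigma_t^-$ be $\sigma^{k-1}_t$ conditioned on $U_k$ and on $M\setminus U_k$, respectively. The maps
$$g^\pm(t)=\int_M(H,\kappa)(t,\xi)\,\sigma^\pm_t(d\xi),$$
extended by zero outside $B$, are sections of $(V_t\times\mathbf R)$. By Lemma 2.4 there is $A\subseteq B$ with $\int_A(g^+-g^-)=\int_B\theta(g^+-g^-)$. Put $\sigma^k=\sigma^+$ on $A$ and $\sigma^k=\sigma^-$ on $B\setminus A$. This preserves the integral of $(H,\kappa)$ over $B$. Summing over the sets $B$, first for $\kappa$ and then for $H$, gives (2.2).

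We have $\kappa\ge j$ outside $K_j$, and $\kappa\ge j\|H\|$ where $\|H\|>R_j$. Hence Lemma 2.5 gives a limit $\sigma^\infty$ of a subsequence, and (Y1) applies to $\|H\|$ and to $\ell\circ H$ for every continuous linear functional $\ell$. Thus $\langle\sigma^\infty,H\rangle=\langle\sigma,H\rangle$.

By (Y2), $\operatorname{supp}\sigma_t^\infty\subseteq\operatorname{supp}\sigma_t$ a.e. Apply (Y2) also to the set that equals $\overline{U_j}$ when $\sigma^j_t(U_j)=1$ and $M\setminus U_j$ otherwise. For a.e. $t$ and all $j$, the support of $\sigma^\infty_t$ either lies in $\overline{U_j}$ or misses $U_j$. It is therefore a single point $y(t)$, and $y$ has the required properties. $\square$

**Lemma 2.7** (Lovász [19]). *If the $k$-element subsets of a set with $2k+m$ elements are divided into at most $m+1$ classes, then some class contains two disjoint subsets.*

## 3. Well-posedness for systems of generalized mixed quasivariational inclusion problems

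Let $(P,d_0)$ be a metric space, $Z$ a Hausdorff topological vector space, and $\mathcal W=(W_t)$ a field in a real Banach space $W$. Let $h:I_c\times E\to W$ be a Carathéodory map with $q$-growth such that $h(t,E)\subseteq W_t$. One may always take $W_t=W$. Put $\Lambda=L^q(I_a;E)\times W$, with the sum metric, and
$$\pi(x)=\Big(x|_{I_a},\ \int_{I_c}h(t,x(t))\,d\nu\Big)\in\Lambda,\qquad x\in\mathcal X.$$

For each $t\in I$, let
$$C_t:E\times\Lambda\to2^E,\quad G_t:P\times E\times\Lambda\times E\to2^Z,\quad f_t:P\times E\times\Lambda\to Z,\quad e_t:E\to Z$$
be given. Throughout this section we make the following assumption.

**(A)** For each $t$, the map $C_t$ is l.s.c., the set $\{(\xi,\lambda):\xi\in C_t(\xi,\lambda)\}$ is closed, $G_t$ is closed, and $f_t$ and $e_t$ are continuous.

No measurability in $t$ is required of these four maps. Write
$$\Phi_t(p,\xi,\lambda,u)=G_t(p,\xi,\lambda,u)+f_t(p,\xi,\lambda)-f_t(p,u,\lambda).$$
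For $p\in P$, we consider the following problem.

$(\mathrm{SGMQVIP})_p$: find $x\in\mathcal X$ such that, for a.e. $t\in I$,
$$x(t)\in C_t(x(t),\pi(x))\quad\text{and}\quad0\in\Phi_t(p,x(t),\pi(x),u)\quad\forall u\in C_t(x(t),\pi(x)).$$

Its solution set is denoted by $S_p$. For $\delta,\varepsilon>0$, the approximating solution set $\Omega_p(\delta,\varepsilon)$ consists of all $x\in\mathcal X$ for which there is $p'\in P$ with $d_0(p',p)\le\delta$ such that, for a.e. $t$,
$$\begin{cases}x(t)\in C_t(x(t),\pi(x)),\\ 0\in\Phi_t(p',x(t),\pi(x),u)+[0,\varepsilon]\,e_t(x(t))\quad\forall u\in C_t(x(t),\pi(x)).\end{cases}\tag{3.1}$$
These sets contain $S_p$ and increase with $\delta$ and $\varepsilon$.

**Definition 3.1.** A sequence $\{x_n\}$ is *approximating at $p$* if $x_n\in\Omega_p(\delta_n,\varepsilon_n)$ for some $\delta_n,\varepsilon_n\to0$. The system is *well-posed at $p$* if $S_p$ is a singleton and every approximating sequence converges to its element. It is *well-posed in the generalized sense at $p$* if $S_p\ne\emptyset$ and every approximating sequence has a subsequence converging to a point of $S_p$. Convergence always refers to $\rho$.

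Well-posedness of the whole family means well-posedness at every $p$. We first establish three propositions.

**Proposition 3.2.** *Let $\{x_n\}$ be approximating at $p$, and let $y\in\mathcal X$. If $\pi(x_n)\to\pi(y)$ and $y(t)$ is a cluster point of $\{x_n(t)\}$ for a.e. $t$, then $y\in S_p$.*

*Proof.* Let $p_n\to p$ be the parameters in (3.1), and put $\lambda_n=\pi(x_n)$, $\lambda=\pi(y)$. Fix $t$ outside the countably many exceptional null sets. Pass to a subsequence, depending on $t$, along which $x_n(t)\to y(t)$. By (A), $y(t)\in C_t(y(t),\lambda)$.

Let $u\in C_t(y(t),\lambda)$. Lower semicontinuity gives $u_n\in C_t(x_n(t),\lambda_n)$ with $u_n\to u$. For some $\gamma_n\in[0,\varepsilon_n]$,
$$f_t(p_n,u_n,\lambda_n)-f_t(p_n,x_n(t),\lambda_n)-\gamma_ne_t(x_n(t))\in G_t(p_n,x_n(t),\lambda_n,u_n).$$
Passing to the limit with (A) gives $0\in\Phi_t(p,y(t),\lambda,u)$. $\square$

Part (a) of the next proposition is an exact Fatou lemma, in the spirit of [1, 13]. Part (b) says more: the terms of the sequence are themselves close to exact limit selections. It is related to Olech's lemma [2], which concerns integrals converging to an extreme point. No extremality is assumed here.

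**Proposition 3.3.** *Let $\mathcal W$ be thin, and let $\{x_n\}\subseteq\mathcal X$ satisfy $\tau(\{x_n\})=0$. After passing to a subsequence, $\pi(x_n)$ converges to some $\lambda\in\Lambda$, and the set*
$$L=\{y\in\mathcal X:\ \pi(y)=\lambda,\ y(t)\text{ is a cluster point of }\{x_n(t)\}\text{ a.e.}\}$$
*has the following properties.*

(a) *For every real Carathéodory function $\psi$ on $I\times E$ with $q$-growth, there is $y\in L$ with*
$$\int_I\psi(t,y(t))\,d\nu=\lim_n\int_I\psi(t,x_n(t))\,d\nu.$$
*In particular, $L\neq\emptyset$.*

(b) *If $\dim W<\infty$, then $\rho(x_n,L)\to0$.*

*Proof.* *Step 1: choice of the subsequence.* Almost all values of the $x_n$ lie in a closed separable set $M\subseteq E$. We use the tightness and uniform integrability given by Lemma 2.2(ii).

On each atom, $x_n$ is a.e. constant, and by tightness these constants lie in a compact set. A diagonal subsequence converges a.e. on $I_a$ to a map $x^a$. By Vitali's theorem it converges in $L^q(I_a;E)$, and $\int_{I_a}\psi(t,x_n)\to\int_{I_a}\psi(t,x^a)$ for every $\psi$ as in (a).

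On $I_c$, a further subsequence converges to a Young measure $\sigma$ by Lemma 2.5. Put $\Gamma(t)=\operatorname{supp}\sigma_t$. Applying (Y2) to the closures of the sets $\{x_n(t):n\ge N\}$, we see that $\Gamma(t)$ consists of cluster points of $\{x_n(t)\}$ for a.e. $t$.

Write $J(x)=\int_{I_c}h(t,x(t))\,d\nu$. By (Y1), $J(x_n)$ converges weakly to $a=\langle\sigma,h\rangle$. To obtain convergence in norm, we show that $\{J(x_n)\}$ is totally bounded. Given $\eta>0$, choose a compact $K\subseteq M$ such that
$$\int_{I_c\cap\{x_n\notin K\}}\|h(t,x_n(t))\|\,d\nu\le\eta\quad\text{for all }n.$$
The map $t\mapsto h(t,\cdot)|_K\in C(K;W)$ is essentially separably valued, and its distance from any fixed element is a countable supremum of measurable functions. By $q$-growth it is therefore Bochner integrable. Approximate it within $\eta$ in $L^1$ by a simple map. Let $Q$ be the closed convex hull of $0$ and the ranges of the finitely many values of that simple map. Then $Q$ is compact, and each $J(x_n)$ lies within $2\eta$ of $\nu(I_c)Q$. Hence $\pi(x_n)\to\lambda:=(x^a,a)$.

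*Step 2: proof of* (a). Apply Lemma 2.6 to $H=(h,d(\cdot,o)^q,\psi)$ and the thin field $\mathcal W\times\mathbf R^2$. Extend the resulting selection of $\Gamma$ by $x^a$ on $I_a$. This gives an element of $L$, and (Y1) gives the stated equality.

In the remaining steps $\dim W<\infty$, and all maps and distances are restricted to $I_c$. Let $\mathcal S$ be the set of $L^q$ selections of $\Gamma$, and let $D=J(\mathcal S)$. By Step 2 there is $\bar y\in\mathcal S$ with $J(\bar y)=a$. Two elements of $\mathcal S$ can be spliced along any measurable set, so $D$ is convex by (2.1).

*Step 3: $a$ lies in the relative interior of $D$.* A measurable multivalued map with nonempty closed values in $M$ has countably many measurable selections that are pointwise dense in it [4]. For every integer $i$, replace each such selection of $\Gamma$ by $\bar y$ where its distance from $o$ exceeds $i$. This yields a pointwise dense family $\{s_j\}\subseteq\mathcal S$.

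Suppose that $a$ is not in the relative interior. Then some linear functional $\ell$ is nonconstant on $D$ and attains its maximum over $D$ at $a$. Splicing $s_j$ with $\bar y$ along arbitrary sets shows that $\ell h(t,s_j(t))\le\ell h(t,\bar y(t))$ a.e. By density, for a.e. $t$,
$$\ell h(t,\xi)\le\ell h(t,\bar y(t))\qquad\forall\xi\in\Gamma(t).$$
Both sides have $\sigma$-integral $\ell(a)$. So, for a.e. $t$, equality holds $\sigma_t$-a.e., and by continuity it holds on all of $\Gamma(t)$. Then $\ell$ is constant on $D$, a contradiction.

*Step 4: approximation by selections.* The function $d(\xi,\Gamma(t))^q$ is bounded by $d(\xi,\bar y(t))^q$, so it has $q$-growth. Its $\sigma$-integral is zero. By (Y1), $\int d(x_n(t),\Gamma(t))^q\,d\nu\to0$. Let $w_n(t)=s_j(t)$ for the least $j$ with
$$d(x_n(t),s_j(t))<d(x_n(t),\Gamma(t))+1/n.$$
Then $w_n\in\mathcal S$ and $\rho(x_n,w_n)\to0$. Consequently $\tau(\{w_n\})=0$.

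Both sequences are tight, and each $h(t,\cdot)$ is uniformly continuous on compact sets. Hence $h(\cdot,x_n)-h(\cdot,w_n)\to0$ in measure, and by uniform integrability also in $L^1$. Thus $J(w_n)\to a$.

*Step 5: correction of the integral.* By Step 3, there are $v_0,\dots,v_m\in\mathcal S$ such that the convex hull of the points $J(v_i)$ is a neighborhood of $a$ in the affine hull of $D$. Put
$$\theta_n=\|J(w_n)-a\|^{1/2}+\frac1n,\qquad b_n=a+\frac{1-\theta_n}{\theta_n}\big(a-J(w_n)\big).$$
Then $\theta_n\to0$, and $b_n\to a$ within that affine hull. For large $n$ we can therefore write $b_n=\sum_i\alpha_{ni}J(v_i)$ as a convex combination.

Apply (2.1) to the finite-dimensional map with components $h(\cdot,v_j)-h(\cdot,w_n)$ and $d(v_j,w_n)^q$, $0\le j\le m$. We obtain disjoint sets $A_0,\dots,A_m$ such that $A_i$ carries the fraction $\theta_n\alpha_{ni}$ of the integral of each component. Let $y_n=v_i$ on $A_i$, and $y_n=w_n$ elsewhere. Then
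$$J(y_n)=(1-\theta_n)J(w_n)+\theta_nb_n=a,\qquad\rho(y_n,w_n)^q=\theta_n\sum_i\alpha_{ni}\,\rho(v_i,w_n)^q\to0.$$
Extended by $x^a$, the maps $y_n$ belong to $L$ and satisfy $\rho(x_n,y_n)\to0$. $\square$

Cellina and Mariconda [5] showed that the Kuratowski measure of a bounded decomposable subset of $L^1$ over an atomless space equals its diameter. The sets $S_p\cap\pi^{-1}(\lambda)$ are in general not decomposable, because of the integral constraint. Lemma 2.7 overcomes this difficulty.

**Proposition 3.4.** *Let $\mathcal W$ be thin. If $y,y'\in S_p$ and $\pi(y)=\pi(y')$, then $\mu(S_p)\ge\rho(y,y')$.*

*Proof.* Put $r=\rho(y,y')$, and note that $y=y'$ a.e. on $I_a$. Consider a cover of $S_p$ by $m$ sets. Fix $k\geq1$ and put $N=2k+m$. By (2.1), there is a partition $A_1,\dots,A_N$ of $I_c$ with
$$\int_{A_i}\big(h(t,y'(t))-h(t,y(t))\big)\,d\nu=0,\qquad\int_{A_i}d(y,y')^q\,d\nu=\frac{r^q}N.$$
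For a $k$-element set $\alpha\subseteq\{1,\dots,N\}$, let $y_\alpha=y'$ on $\bigcup_{i\in\alpha}A_i$ and $y_\alpha=y$ elsewhere. Then $\pi(y_\alpha)=\pi(y)$. Once the value of $\pi$ is fixed, the system is a pointwise condition, so $y_\alpha\in S_p$.

By Lemma 2.7, some member of the cover contains $y_\alpha$ and $y_{\alpha'}$ with $\alpha\cap\alpha'=\emptyset$. Their distance is $r\,(2k/(2k+m))^{1/q}$. Letting $k\to\infty$ shows that the largest diameter in the cover is at least $r$. $\square$

We now come to the main results. The Kuratowski test of [6] is replaced by the weaker condition
$$\Omega_p(\delta,\varepsilon)\ne\emptyset\quad\forall\delta,\varepsilon>0,\qquad\tau(\Omega_p(\delta,\varepsilon))\to0\quad\text{as }(\delta,\varepsilon)\to(0,0).\tag{T}$$

**Theorem 3.5.** *Assume* (A), *let $\mathcal W$ be thin, and let $p\in P$.*

(i) *If* (T) *holds, then $S_p\neq\emptyset$ and $\pi(S_p)$ is compact.*

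(ii) *The system is well-posed in the generalized sense at $p$ if and only if* (T) *holds and $\pi$ is injective on $S_p$.*

(iii) *The system is well-posed at $p$ if and only if* (T) *holds and $S_p$ has at most one point.*

*Proof.* Suppose that (T) holds. Then approximating sequences exist. Each of them lies in any given $\Omega_p(\delta,\varepsilon)$ apart from finitely many terms, so $\tau$ vanishes on it. By Propositions 3.3 and 3.2, every approximating sequence has a subsequence for which
$$\pi(x_n)\to\lambda\qquad\text{and}\qquad\emptyset\ne L\subseteq S_p\cap\pi^{-1}(\lambda).\tag{3.2}$$
In particular $S_p\ne\emptyset$. Every sequence in $S_p$ is approximating, so $\pi(S_p)$ is compact. This proves (i).

If in addition $\pi$ is injective on $S_p$, then $L$ is a singleton $\{y\}$. Proposition 3.3(a), with $\psi(t,\xi)=d(\xi,y(t))^q$, gives $\rho(x_n,y)\to0$ along the subsequence. So the system is well-posed in the generalized sense.

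Conversely, assume generalized well-posedness. Then $S_p$ is nonempty and compact. Also $\mathcal H(\Omega_p(\delta,\varepsilon),S_p)\to0$, since otherwise some approximating sequence would stay at a fixed positive distance from $S_p$. Therefore
$$\tau(\Omega_p(\delta,\varepsilon))\le\mu(\Omega_p(\delta,\varepsilon))\le2\,\mathcal H(\Omega_p(\delta,\varepsilon),S_p)\to0,$$
and (T) holds. Since $\mu(S_p)=0$, Proposition 3.4 shows that $\pi$ is injective on $S_p$. This proves (ii).

Finally, subsequences of approximating sequences are approximating. Hence well-posedness is equivalent to generalized well-posedness with a single solution, and (iii) follows from (ii). $\square$

The next theorem evaluates both metric quantities of [6] in terms of exact solutions alone.

**Theorem 3.6.** *Assume* (A) *and* (T). *Suppose that $\dim W<\infty$ or $I_c$ is saturated, or more generally that $\mathcal W\times\mathcal W$ is thin. Then*
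$$\lim_{\delta,\varepsilon\to0}\operatorname{diam}\Omega_p(\delta,\varepsilon)=\operatorname{diam}S_p,\tag{3.3}$$
$$\lim_{\delta,\varepsilon\to0}\mu(\Omega_p(\delta,\varepsilon))=\mu(S_p)=\sup\{\rho(y,y'):y,y'\in S_p,\ \pi(y)=\pi(y')\}.\tag{3.4}$$

*Proof.* By Lemma 2.4(iii), either of the first two hypotheses implies the third. The third implies that $\mathcal W$ is thin. The limits exist by monotonicity, and they are finite because sets with finite $\tau$ are bounded.

Let $\{x_n\}$ and $\{x_n'\}$ be approximating at $p$. The pairs $(x_n,x_n')$ form a sequence in $L^q(I;E\times E)$ on which $\tau$ vanishes. Apply Proposition 3.3(a) to it, with the integrand $(h(t,\xi),h(t,\xi'))$ in place of $h$, the field $\mathcal W\times\mathcal W$, and $\psi=d(\xi,\xi')^q$. Together with Proposition 3.2, this gives $y,y'\in S_p$ such that, along a subsequence,
$$\pi(x_n)\to\pi(y),\qquad\pi(x'_n)\to\pi(y'),\qquad\rho(x_n,x_n')\to\rho(y,y').\tag{3.5}$$
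Choosing $x_n,x_n'\in\Omega_p(1/n,1/n)$ whose distance is within $1/n$ of the diameter, we obtain "$\le$" in (3.3). The reverse inequality is clear.

Let $\omega$ be the supremum in (3.4) and $\mu_0$ the limit. Proposition 3.4 gives $\omega\le\mu(S_p)\le\mu_0$. If $\mu_0=0$ we are done, so let $0<r<\mu_0$.

By (3.2), for each $n$ there is $\varepsilon_n\in(0,1/n]$ such that $\pi(\Omega_p(\varepsilon_n,\varepsilon_n))$ lies within $1/n$ of the compact set $\pi(S_p)$. Hence $\Omega_p(\varepsilon_n,\varepsilon_n)$ is a finite union of sets whose images under $\pi$ have diameter at most $4/n$. One of these sets has diameter greater than $r$. Choose $x_n,x_n'$ in it with $\rho(x_n,x_n')>r$. Then (3.5) gives solutions with $\pi(y)=\pi(y')$ and $\rho(y,y')\ge r$. Thus $\omega\ge\mu_0$. $\square$

**Theorem 3.7.** *Assume* (A) *and $\dim W<\infty$. Then* (T) *holds if and only if $S_p\ne\emptyset$, $\tau(S_p)=0$ and*
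$$\mathcal H(\Omega_p(\delta,\varepsilon),S_p)\to0\quad\text{as }(\delta,\varepsilon)\to(0,0).\tag{3.6}$$

*Proof.* The field is thin by Lemma 2.4(iii). Under (T), we have $S_p\neq\emptyset$ by Theorem 3.5, and $\tau(S_p)=0$ by monotonicity. If (3.6) failed, there would be an approximating sequence with $\inf_n\rho(x_n,S_p)>0$. This contradicts Proposition 3.3(b), since $L\subseteq S_p$. The converse follows from
$$\tau(\Omega_p(\delta,\varepsilon))\le\tau(S_p)+\mathcal H(\Omega_p(\delta,\varepsilon),S_p).\qquad\square$$

Theorem 3.5 and Lemma 2.2(iii) extend the finite-dimensional criteria of [6] to spaces $\mathcal X$ that need not be locally compact.

**Corollary 3.8.** *Assume* (A) *and let $\mathcal W$ be thin. Suppose that $E$ is compact, or that $E$ is a closed subset of $\mathbf R^k$ and some $\Omega_p(\varepsilon,\varepsilon)$ is bounded in $L^r$ with $r>q$. Then the system is well-posed at $p$ if and only if it has a unique solution. It is well-posed in the generalized sense at $p$ if and only if $S_p\neq\emptyset$ and $\pi$ is injective on $S_p$.*

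**Example 3.9.** Let $I=[0,1]$ with Lebesgue measure, $E=C_t=[-1,1]$, $W=Z=\mathbf R$, $h(t,\xi)=\xi$, $f_t=0$, $e_t=1$ and $G_t(p,\xi,\lambda,u)=(-\infty,\lambda(u-\xi)]$. The system reads
$$\Big(\int_0^1x\Big)(u-x(t))\ge0\qquad\forall u\in[-1,1],\ \text{for a.e. }t.$$
Its solutions are the elements of $\mathcal X$ with mean zero. By Theorem 3.7, the approximating sets converge to $S_p$ in the Hausdorff metric. By (3.4), their Kuratowski measures tend to $2$. Thus solvability and boundedness do not suffice for generalized well-posedness, and the injectivity condition cannot be omitted.

**Remark 3.10.** We explain how [6, Theorems 3.7–3.11] follow. In parts (a) and (b) we use the notation of that paper for its data.

(a) The approximating sets of [6] involve an auxiliary point $(x,y)\in S(x^*,y^*)\times T(x^*,y^*)$ satisfying
$$\hat d(x,x^*)\le\hat d(x,S(x,y)),\qquad\bar d(y,y^*)\le\bar d(y,T(x,y)).$$
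The last hypothesis of each of those theorems, applied to constant sequences, makes both right-hand sides zero when $\delta$ and $\varepsilon$ are small. So the auxiliary point equals $(x^*,y^*)$, and the definition reduces to (3.1).

(b) Take $I=I_a=\{1,2\}$ with counting measure, $q=2$, $W=\{0\}$ and $E=C\times D$. Identify $C$ with a slice $C\times\{y_0\}$ and $D$ with a slice $\{x_0\}\times D$. For $\lambda\in\Lambda$, put $x=\mathrm{pr}_C\lambda(1)$ and $y=\mathrm{pr}_D\lambda(2)$. Define
$$C_1=S(x,y),\quad G_1=G(p,x,y,\mathrm{pr}_Cu),\quad f_1(p,u,\lambda)=f(p,\mathrm{pr}_Cu,y),\quad e_1=\hat e\circ\mathrm{pr}_C,$$
and define the second component likewise from $T,F,g,\bar e$. The hypotheses of [6] imply (A), the field is thin, and $\pi$ is injective. Since $\tau\le\mu\le\operatorname{diam}$, our Theorems 3.5–3.7 give [6, Theorems 3.7–3.9]. With Euclidean norms on $X$ and $Y$, Corollary 3.8 gives [6, Theorems 3.10 and 3.11]. Finite dimensionality of $P$ is not needed, and $S,T$ need only be closed and l.s.c.

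(c) If the maps $C_t$ are closed, the first line of (3.1) may be relaxed to $d(x(t),C_t(x(t),\pi(x)))\le\varepsilon$. Proposition 3.2 keeps its proof, and the other arguments use only that the approximating sets are nested and contain $S_p$. Hence the results of this section also hold for this Levitin–Polyak notion of well-posedness.

## 4. Necessity of the assumptions on the coupling

In this section $E=[-1,1]$, so $\tau\equiv0$, and the data do not depend on $p$. All the examples come from one construction.

Let $B\subseteq I_c$ have positive measure. Let $g:I\to W$ be measurable, with $\|g\|\le1$ and $g=0$ outside $B$. Choose $\ell_1,\ell_2,\dots$ in the unit ball of $W^*$ that separate the points of a closed separable subspace containing almost all values of $g$. Put
$$\mathsf b(a,a')=\sum_{j\geq1}2^{-j}\ell_j(a)\ell_j(a').$$
Writing $a$ for the $W$-component of $\lambda$, take $Z=\mathbf R$ and
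$$h(t,\xi)=\xi g(t),\qquad G_t=\big(-\infty,\ \mathsf b(g(t),a)(u-\xi)\big],\qquad f_t=0,\qquad e_t=1.$$
Let $C_t=[-1,1]$ for $t\in B$, and $C_t=\{0\}$ otherwise. Then (A) holds. With $J(x)=\int xg\,d\nu$, the system is the monotone linear variational inequality
$$x(t)\in C_t,\qquad\mathsf b(g(t),J(x))\,(u-x(t))\ge0\quad\forall u\in C_t,\ \text{for a.e. }t.\tag{4.1}$$
In the approximating sets, the right-hand side $0$ is replaced by $-\varepsilon$. We record two facts.

First, a feasible $x$ solves (4.1) if and only if $J(x)=0$. Indeed, taking $u=0$ and integrating gives $\mathsf b(J(x),J(x))\le0$, and the converse is clear.

Second, let $\vartheta:B\to[0,1]$ be uniformly distributed under the normalized measure on $B$. Such a map exists because $B$ is atomless. Let $r_n$ be the $n$th Rademacher function composed with $\vartheta$, extended by zero. The $r_n$ are bounded and orthogonal, so $\int_A r_n\,d\nu\to0$ for every measurable $A$. Approximating $g$ by simple maps gives $\|J(r_n)\|\to0$. Since
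$$|\mathsf b(g(t),J(r_n))(u-r_n(t))|\le2\|J(r_n)\|,$$
the sequence $\{r_n\}$ is approximating. In particular, (T) holds.

**Theorem 4.1.** *Suppose that $\mathcal W$ is not thin. Then there are two systems with $E=[-1,1]$ and $h(t,E)\subseteq W_t$, both satisfying* (A) *and* (T), *with the following properties.*

(i) *The first has exactly one solution, but it is not well-posed in the generalized sense, and $\lim\mu(\Omega_p(\delta,\varepsilon))>0$.*

(ii) *The second has no solution.*

*Consequently, each assertion of Theorem 3.5 holds for all systems associated with $\mathcal W$ if and only if $\mathcal W$ is thin.*

*Proof.* There are a section $g$ and a set $B$ of positive measure such that $\varphi\mapsto\int_B\varphi g\,d\nu$ is injective on $L^\infty(B)$. After shrinking $B$, rescaling $g$ and setting $g=0$ outside $B$, we may use the construction above.

By injectivity, $x=0$ is the only solution of (4.1). However, $\rho(r_n,r_m)=2(\nu(B)/2)^{1/q}$ for $n\ne m$, and every approximating set contains a tail of $\{r_n\}$. This proves (i).

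For (ii), take $C_t=\{-1,1\}$ on $B$ instead. The sequence $\{r_n\}$ is still approximating. For a solution $x$, the choice $u=-x(t)$ and integration would give $J(x)=0$. Then $x=0$, which is not feasible. $\square$

Saturation is enough for the limit formulas, but it is not enough for Hausdorff convergence.

**Theorem 4.2.** *Suppose that $\dim W=\infty$ and $\nu(I_c)>0$. Then there is a system with $E=[-1,1]$ and $W_t=W$ that satisfies* (A) *and* (T), *has $S_p\ne\emptyset$, and obeys*
$$\mathcal H(\Omega_p(\delta,\varepsilon),S_p)\ge\nu(I_c)^{1/q}\qquad\forall\delta,\varepsilon>0.$$

*Proof.* Take $B=I_c$ and $\vartheta$ as above. Let $w_0,w_1,\dots$ be unit vectors of $W$ that admit biorthogonal functionals. Use (4.1) with $g=\sum_{j\ge0}2^{-j-1}\vartheta^jw_j$ on $B$. Then $0\in S_p$.

Every solution $x$ has $J(x)=0$, so $\int_Bx\,\vartheta^j\,d\nu=0$ for all $j$. Polynomials are dense in $L^1[0,1]$ and $x$ is bounded, so $\int_Bx\,r_n\,d\nu=0$ for all $n$. Therefore
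$$\int_B|r_n-x|\,d\nu\ge\int_Br_n(r_n-x)\,d\nu=\nu(B).$$
Hölder's inequality gives $\rho(r_n,S_p)\ge\nu(B)^{1/q}$. Every approximating set contains some $r_n$, and the claim follows. $\square$

When $\nu(I_c)=0$, the integral vanishes and $W$ may be replaced by $\{0\}$. Lemma 2.4(iii), Theorems 3.5–3.7 and the two theorems above therefore give the following classification.

**Corollary 4.3.** *Fix $(I,\Sigma,\nu)$, $q$ and $W$. Consider all systems with $W_t=W$ that satisfy* (A) *and* (T).

(i) *Unique solvability implies well-posedness for all these systems if and only if $\dim W<\infty$ or $I_c$ is saturated. The same condition is necessary and sufficient for each of* (3.3) *and* (3.4) *to hold for all of them.*

(ii) *The Hausdorff convergence* (3.6) *holds for all these systems if and only if $\dim W<\infty$ or $\nu(I_c)=0$.*
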